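# Necessary and sufficient conditions for moderate and large deviations of U-processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moderate and the large deviation principle in the supremum norm are characterized for U-processes of any fixed order, indexed by a countable, uniformly bounded class of symmetric kernels. At every scale between $\sqrt n$ and $n$, the moderate deviation principle holds if and only if the uniform weak law holds at that scale and the classes obtained by integrating one variable over a fixed set are Glivenko–Cantelli. The large deviation principle holds if and only if the $L_1$ entropy of the class under the U-empirical measure is $o(n)$ in probability. Characterizations are also given for unbounded, square integrable kernels under tail conditions on the envelope. The proofs use decoupling, concentration inequalities and the Aldous–Hoover representation.

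*Key words and phrases.* Large deviations, moderate deviations, U-processes, Glivenko–Cantelli classes, random entropy, exchangeable arrays.

## 1. Introduction

Let $X_1,X_2,\dots$ be the coordinates on the countable power of a probability space $(S,\mathcal S,\mu)$, and fix $m\ge2$. The U-empirical measure $L_n^k$ is the average of the point masses at $(X_{i_1},\dots,X_{i_k})$ over all $k$-tuples of distinct indices in $[n]=\{1,\dots,n\}$. We write $L_n=L_n^1$ and $\mu^k=\mu^{\otimes k}$.

Throughout, $\mathcal H$ is a countable class of symmetric measurable kernels $h:S^m\to\mathbb R$ whose envelope $F=\sup_{h}|h|$ is finite and $\mu^m$-integrable. The U-process $h\mapsto L_n^m(h)$ then takes values in $l_\infty(\mathcal H)$, with norm $\|z\|_{\mathcal H}=\sup_h|z(h)|$.

A sequence $Z_n$ satisfies the large deviation principle (LDP) in this space, with speed $1/s_n$ and rate function $I$, if
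$$\limsup_n s_n^{-1}\log \mathbb P^*(Z_n\in C)\le-\inf_C I,\qquad \liminf_n s_n^{-1}\log \mathbb P_*(Z_n\in O)\ge-\inf_O I$$
for closed $C$ and open $O$. Rate functions are always required to be good, that is, to have compact level sets. The LDP for $\mathcal H$ means the LDP for $L_n^m$ with speed $1/n$. Given positive numbers $b_n$ with
$$b_n/n\to0,\qquad b_n^2/n\to\infty,\tag{1.1}$$
the moderate deviation principle (MDP) for $\mathcal H$ means the LDP for $(n/b_n)(L_n^m-\mu^m)$ with speed $n/b_n^2$.

For bounded classes and $m=1$, both principles were characterized by Wu (1994). Apart from total boundedness in $L_2$, the LDP amounts to the uniform law of large numbers, and the MDP to $(n/b_n)\|L_n-\mu\|_{\mathcal H}\to0$ in probability. For unbounded summands see also Ledoux (1992) and Arcones (2003b).

For $m\ge2$, the results known to us give sufficient conditions. Eichelsbacher (1998, Theorems 2.4 and 2.6) proved both principles when the empirical process of the disjoint blocks $(X_{(i-1)m+1},\dots,X_{im})$ satisfies Wu's conditions. His MDP requires in addition $n\log n=o(b_n^2)$, a restriction which he removed for VC type classes and under a randomized moment condition. Serfling and Wang (2000) proved another LDP for U-processes. Eichelsbacher (2000, 2001) treated degenerate and time dependent U-processes over VC classes. For U-empirical measures and single, possibly Banach space valued, kernels see Eichelsbacher and Schmock (2002, 2003) and Liu and Wu (2020). Nonasymptotic upper bounds are due to Adamczak (2006) and, for growing order, to Minsker and Yao (2026).

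In this paper we find the exact conditions. For a class $\mathcal G$ of kernels of order $k$ put
$$\Delta_n(\mathcal G)=E\|L_n^k-\mu^k\|_{\mathcal G},$$
and call $\mathcal G$ a *Glivenko–Cantelli* (GC) class if $\Delta_n(\mathcal G)\to0$. With an integrable envelope, convergence in probability is equivalent. For bounded $f$ define the *section*
$$(h*f)(x_1,\dots,x_{m-1})=\int h(x_1,\dots,x_{m-1},y)f(y)\,\mu(dy),$$
and let $\mathcal H*f=\{h*f:h\in\mathcal H\}$ and $\mathcal H*A=\mathcal H*1_A$. The quantity $\Delta_n(\mathcal H*f_1*\dots*f_l)$ is a seminorm in each $f_i$ and is at most $2\mu^m(F)\prod\|f_i\|_\infty$. So if these classes are GC for all indicators, they are GC for all bounded functions.

For uniformly bounded $\mathcal H$ we prove the following.

- For any sequence (1.1), the MDP holds if and only if $(n/b_n)\|L_n^m-\mu^m\|_{\mathcal H}\to0$ in probability and every $\mathcal H*A$ is GC.
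- The LDP holds if and only if every $\mathcal H*A_1*\dots*A_l$, $0\le l<m$, is GC. Equivalently, the entropy of $\mathcal H$ in $L_1(L_n^m)$ is $o(n)$ in probability.

The conditions on sections have no counterpart for $m=1$, and they cannot be omitted. The entropy condition was used by Arcones and Giné (1993) as a sufficient condition for the law of large numbers.

We shall use Hoeffding's decomposition. For signed measures $\rho_i$ write
$$h[\rho_1,\dots,\rho_k]=(\rho_1\otimes\dots\otimes\rho_k\otimes\mu^{m-k})(h),$$
and let $\pi_kh(x_1,\dots,x_k)=h[\delta_{x_1}-\mu,\dots,\delta_{x_k}-\mu]$. Then
$$L_n^m(h)-\mu^m(h)=\sum_{k=1}^m\binom mk L_n^k(\pi_kh).\tag{1.2}$$

Section 2 deals with the MDP and Section 3 with the LDP. Both allow unbounded classes under tail conditions on $F$. These are standing assumptions, and we do not claim that they are necessary. In Section 4 we recover the blockwise theorems without the logarithmic restriction and show that their hypotheses are not necessary. We also show that Wu's criteria fail for $m=2$ if carried over literally.

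## 2. Moderate deviations via sections

Let $b_n$ satisfy (1.1), and put
$$\varepsilon=\varepsilon_n=b_n/n,\qquad p=p_n=n\varepsilon^2,\qquad N=\lfloor n/m\rfloor .$$
We take $n$ large enough that $n\ge m$ and $p\ge1$. Constants $C$ depend only on $m$.

### 2.1. The results

**Theorem 2.1** (Moderate deviations, bounded classes). *Let $\mathcal H$ be uniformly bounded and let $b_n$ satisfy (1.1). The MDP holds if and only if $\varepsilon_n^{-1}\|L_n^m-\mu^m\|_{\mathcal H}\to0$ in probability and $\mathcal H*A$ is GC for every $A\in\mathcal S$. The rate function is then*
$$I(z)=\inf\Big\{\tfrac12\mu(f^2):\ f\in L_2(\mu),\ \mu(f)=0,\ z(h)=m\,\mu(f\pi_1h)\text{ for all }h\in\mathcal H\Big\}.\tag{2.2}$$

For unbounded classes we use a tail condition of the type introduced by Ledoux (1992).

**Condition 2.3.** *Either $F$ is bounded, or $\mathcal H\subset L_2(\mu^m)$, $b_n/\sqrt n$ is nondecreasing, $b_n/n$ is nonincreasing, and*
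$$\frac n{b_n^2}\log\big(n\,\mu^m(F>b_n)\big)\to-\infty .$$

Let $\mathcal B_n=\{f:\mu(f)=0,\ \|f\|_2\le1,\ \|f\|_\infty\le1/\varepsilon_n\}$ and $\mathcal H*\mathcal B_n=\bigcup_{f\in\mathcal B_n}\mathcal H*f$.

**Theorem 2.4** (Moderate deviations, general form). *Assume (1.1) and Condition 2.3.*

(i) *The MDP holds if and only if the following three conditions hold, and its rate function is then (2.2):*

- (M1) *$\{\pi_1h:h\in\mathcal H\}$ is totally bounded in $L_2(\mu)$;*
- (M2) *$\varepsilon_n^{-1}\|L_n^m-\mu^m\|_{\mathcal H}\to0$ in probability;*
- (M3) *$\Delta_n(\mathcal H*\mathcal B_n)\to0$.*

(ii) *If also $F\in L_2(\mu^m)$, the MDP holds if and only if (M2) holds and every $\mathcal H*A$ is GC.*

Theorem 2.1 is a special case of part (ii).

### 2.2. Auxiliary results

Call a sequence $Z_n$ of bounded processes on $\mathcal H$ *exponentially tight*, at speed $1/s_n$, if for all $\delta,L>0$ there is a finite partition of $\mathcal H$ such that, for large $n$,
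$$\mathbb P\big(|Z_n(h)-Z_n(h')|>\delta\text{ for some }h,h'\text{ in the same cell}\big)\le e^{-Ls_n}.$$
This property is preserved by finite linear combinations with bounded coefficients. If it holds and each $Z_n(h)$ tends to zero, in probability or superexponentially, then $\|Z_n\|_{\mathcal H}$ tends to zero in the same sense.

**Lemma 2.5** (Arcones). *The sequence $Z_n$ satisfies the LDP in $l_\infty(\mathcal H)$ if and only if it is exponentially tight and its restriction to each finite $T\subset\mathcal H$ satisfies the LDP, say with rate function $I_T$. The rate function is then $\sup_T I_T(z|_T)$.*

Arcones (2003a) states this with a totally bounded pseudometric. Cells of small diameter give our form. Conversely, define $d(h,h')$ as the sum of $2^{-l}$ over those $l$ for which the partition belonging to $\delta=1/l$, $L=l$ separates $h$ from $h'$.

All kernels are measurable for the $m$-th power of some countably generated $\mathcal S_0\subset\mathcal S$. We have $h*f=h*E(f|\mathcal S_0)$, and conditioning increases neither $L_q$ norms nor relative entropy. Replacing each $X_i$ by the indicators of the generating sets therefore changes none of our conditions or rate functions. In the proofs we thus take $S=\{0,1\}^{\mathbb N}$. Suprema over $\mathcal B_n$ reduce to countable ones. On every power of $S$, let $P_j$ be conditional expectation given the first $j$ digits of each variable, set to zero on null cylinders.

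Let $\lambda_n^1,\dots,\lambda_n^m$ be independent copies of $L_n$, and put
$$\zeta_n^i=\lambda_n^i-\mu,\qquad a_k(n)=E\sup_h|h[\zeta_n^1,\dots,\zeta_n^k]|.$$
The next lemma collects standard decoupling facts (cf. de la Peña and Giné 1999). It is also valid for $m=1$.

**Lemma 2.6.** (i) *$\Delta_n(\mathcal H)$ and $a_k(n)$ are nonincreasing in $n$, and $n^ka_k(n)$ is nondecreasing.*

(ii) *For a countable class $\mathcal G$ of order $k\le m$ and a convex nondecreasing $\Phi$,*
$$E\Phi(\|L_n^k\|_{\mathcal G})\le E\Phi(\|\lambda_N^1\otimes\dots\otimes\lambda_N^k\|_{\mathcal G}).$$

(iii) *$C^{-1}\Delta_n(\mathcal H)\le\sum_{k=1}^m a_k(n)\le C\Delta_n(\mathcal H)$.*

*Proof.* Part (i) is Jensen's inequality: average over subsamples for the first two claims, and integrate out the last point of each sample for the third. For (ii), $L_n^k$ is the average, over permutations of the sample, of the product of the empirical measures of the first $k$ blocks of length $N$. The left inequality in (iii) follows from (1.2), (ii) and (i).

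For the right inequality, realize the $m$ samples as disjoint blocks of length $n$. For $T\subset[m]$, let $\Sigma_T(h)$ be the sum of $h-\mu^m(h)$ over all $m$-subsets of the union of the blocks in $T$. Inclusion and exclusion give
$$n^m\big(h[\lambda_n^1,\dots,\lambda_n^m]-\mu^m(h)\big)=\sum_T(-1)^{m-|T|}\Sigma_T(h).$$
By (i), $E\|\Sigma_T\|_{\mathcal H}\le\binom{mn}m\Delta_n(\mathcal H)$. Finally, $h[\zeta_n^1,\dots,\zeta_n^k]$ is an alternating sum of $2^k$ conditional expectations of $h[\lambda_n^1,\dots,\lambda_n^m]-\mu^m(h)$. □

For a single kernel $G$ we also use the bound of Hoeffding (1963, Section 5):
$$E\exp\big(\alpha NL_n^m(G)\big)\le\big(\mu^m(e^{\alpha G})\big)^N.\tag{2.7}$$
For the following inequalities see Giné, Latała and Zinn (2000, Proposition 3.1) and Ledoux and Talagrand (1991, Theorem 6.20).

**Lemma 2.8** (Talagrand; Hoffmann-Jørgensen). *Let $\mathcal G$ be a countable class of functions on $S$, bounded by $M$ and with variances at most $\sigma^2$. Then $Z=\|L_N-\mu\|_{\mathcal G}$ satisfies, for $q\ge1$,*
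$$\|Z\|_q\le C\big(EZ+\sigma\sqrt{q/N}+Mq/N\big),\qquad \|Z\|_2\le C(EZ+M/N).$$

Suppressing the dependence on $n$, put
$$W_k=\sup_h|h[\zeta_N^1,\dots,\zeta_N^k]|,\qquad Y_k=\sup_{h\in\mathcal H,\,f\in\mathcal B_n}|h[\zeta_N^1,\dots,\zeta_N^{k-1},f\mu]|.$$
Lemma 2.6, applied to $\mathcal H$ and to $\mathcal H*\mathcal B_n$, gives, up to constants depending on $m$,
$$\Delta_n(\mathcal H)\asymp\sum_{k=1}^mEW_k,\qquad \Delta_n(\mathcal H*\mathcal B_n)\asymp\sum_{k=2}^mEY_k.\tag{2.9}$$
The next lemma is a variant of Adamczak (2006, Theorem 1), and the conditioning argument is his.

**Lemma 2.10.** *If $F\le M$, then for $1\le k\le m$,*
$$\|W_k\|_p\le C(EW_k+\varepsilon EY_k+\varepsilon^2M),\qquad \|W_k\|_2\le C(EW_k+M/n).$$

*Proof.* Let $W^{(i)}$ be the conditional expectation of $W_k$ given the first $i$ samples. Given the first $i-1$ samples, $W^{(i)}=\|\zeta_N^i\|_{\mathcal G}$, where $\mathcal G$ consists of the functions
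$$g(x)=E'\big(s\,h[\zeta_N^1,\dots,\zeta_N^{i-1},\delta_x,\zeta_N^{i+1},\dots,\zeta_N^k]\big).$$
Here $E'$ integrates over samples $i+1,\dots,k$, and $(s,h)$ runs through the locally constant functions of these samples with values in $\{\pm1\}\times\mathcal H$. The class is countable and bounded by $2^{k-1}M$.

If $g$ has standard deviation $\sigma(g)$, then $(g-\mu(g))/\max(\sigma(g),2^k\varepsilon M)\in\mathcal B_n$. Hence
$$\sigma(g)\le\sup_{f\in\mathcal B_n}|\mu(fg)|+2^k\varepsilon M\le E'Y'+2^k\varepsilon M,$$
where $Y'$ is the copy of $Y_k$ formed from the $k-1$ samples other than the $i$-th. Since $p/N\le C\varepsilon^2$, Lemma 2.8 yields
$$\|W^{(i)}\|_p\le C\big(\|W^{(i-1)}\|_p+\varepsilon\|Y_k\|_p+\varepsilon^2M\big).$$
Changing one observation changes $Y_k$ by at most $2^{k-1}M/N$. The bounded differences inequality therefore gives $\|Y_k\|_p\le EY_k+C\varepsilon M$. Iteration over $i$ proves the first claim. The second follows in the same way from the second inequality of Lemma 2.8. □

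Call a sequence $R_n$ *negligible* if $p^{-1}\log\mathbb P(\|R_n\|>\delta\varepsilon)\to-\infty$ for all $\delta>0$. By Markov's inequality this holds whenever $\|R_n\|$ has $L_p$ norm $o(\varepsilon)$.

**Lemma 2.11.** *Under Condition 2.3 there are $M_n\to\infty$ with $\varepsilon_nM_n\to0$ such that, for $G_n=F1_{\{F>M_n\}}$, we have $\mu^m(G_n)=o(\varepsilon_n)$ and $L_n^m(G_n)$ is negligible.*

*Proof.* This is clear for bounded $F$. Otherwise, by a diagonal argument, it suffices to prove the two conclusions for $M_n=\tau/\varepsilon_n$ with $\tau>0$ fixed. Note that $p_k$ is nondecreasing and $\sqrt2\,b_k\le b_{2k}\le2b_k$. Fix $L\ge1$. For large $k$ we have $\mu^m(F>b_k)\le k^{-1}e^{-3Lp_k}$.

Split $G_n$ into $G'=F1_{\{F>b_n\}}$ and $G''=F1_{\{\tau/\varepsilon<F\le b_n\}}$. Summing over $k=n,2n,4n,\dots$ gives
$$\mu^m(G')\le2\sum_k k^{-1/2}p_k^{1/2}e^{-3Lp_k}\le7\varepsilon e^{-2Lp}.$$
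As $L$ is arbitrary, Markov's inequality disposes of $G'$.

Now let $k<n$ run through the powers of two with $b_{2k}>\tau/\varepsilon$. The least such $k$ tends to infinity. On $\{b_k<F\le b_{2k}\}$ we have $\varepsilon F\le2\varepsilon_kb_k=2p_k$. Hence
$$\mu^m(e^{L\varepsilon G''}-1)\le\sum_k b_k^{-2}p_ke^{-Lp_k}=o(\varepsilon^2),$$
because $b_k>\tau/(2\varepsilon)$ and $b_k^2$ at least doubles at each step. This gives $\mu^m(G'')=o(\varepsilon)$. By (2.7) it also gives $\mathbb P(L_n^m(G'')>\delta\varepsilon)\le\exp(-L\delta p/m+o(p))$. □

### 2.3. Proof of Theorem 2.4(i)

Let $M=M_n$ and $\bar h=h1_{\{F\le M\}}$. Bars denote quantities formed with these truncated kernels. Put $R_k(h)=\binom mkL_n^k(\pi_k\bar h)$. By Lemma 2.11, the process $L_n^m-\mu^m-\sum_kR_k$ is negligible, and
$$|E\bar W_k-EW_k|\le2^k\mu^m(G_n)=o(\varepsilon),\qquad |E\bar Y_k-EY_k|\le2^{k}\varepsilon^{-1}\mu^m(G_n)=o(1).\tag{2.12}$$
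Lemmas 2.6(ii) and 2.10 show that
$$E\bar W_k=o(\varepsilon)\ \text{ and }\ E\bar Y_k\to0\quad\Longrightarrow\quad R_k\text{ is negligible}.\tag{2.13}$$

*Finite classes.* For a single kernel, orthogonality gives $EW_k\le N^{-k/2}\|\pi_kh\|_2$ and $EY_k\le N^{-(k-1)/2}\|\pi_kh\|_2$. Thus $R_k(h)$ is negligible for each fixed $h$ and $k\ge2$.

For a finite linear combination $\xi_n=m\sum_h\theta_h\pi_1\bar h$ we have $\mu(\xi_n)=0$ and $\varepsilon\|\xi_n\|_\infty\to0$, and $\xi_n\to\xi=m\sum_h\theta_h\pi_1h$ in $L_2$. So $\varepsilon^{-2}\log\mu(e^{\varepsilon\xi_n})\to\mu(\xi^2)/2$. By the Gärtner–Ellis theorem, each finite $T\subset\mathcal H$ satisfies the MDP with the rate function $I_T$ given by (2.2) for $T$. Weak compactness of balls in $L_2(\mu)$ gives $\sup_TI_T(z|_T)=I(z)$.

*From probability to expectation.* Assume (M2), and let $\bar Z=\|\sum_kR_k\|_{\mathcal H}$. By Lemmas 2.6 and 2.10, $\|\bar Z\|_2\le C(E\bar Z+M/n)$, and $M/n=o(\varepsilon)$. For every $\delta>0$,
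$$E\bar Z\le\delta\varepsilon+\|\bar Z\|_2\,\mathbb P(\bar Z>\delta\varepsilon)^{1/2},$$
and the last probability tends to zero. Hence $E\bar Z=o(\varepsilon)$, and by (2.9),
$$E\bar W_k=o(\varepsilon),\qquad1\le k\le m.\tag{2.14}$$

*Proof of sufficiency.* By (M3), (2.9) and (2.12)–(2.14), the processes $R_2,\dots,R_m$ are negligible. Using (M1), partition $\mathcal H$ into finitely many cells on which $\|\pi_1(h-h')\|_2\le\eta$. Apply Lemmas 2.6(ii) and 2.10 with $k=1$ to the differences $\bar h-\bar h'$ within cells. For this class, $EW_1=o(\varepsilon)$ and $Y_1\le\eta+o(1)$.

The largest oscillation of $R_1/\varepsilon$ on a cell therefore has $L_p$ norm at most $C\eta+o(1)$. For large $n$ it exceeds $\delta$ with probability at most $(2C\eta/\delta)^p$. This proves exponential tightness, and Lemma 2.5 gives the MDP.

*Proof of necessity.* By Lemma 2.5, $(L_n^m-\mu^m)/\varepsilon$ is exponentially tight. Its coordinates tend to zero in probability, so (M2) and (2.14) hold. Take the partition belonging to $\delta$ and $L=1$. If $h,h'$ lie in one cell and $\sigma=m\|\pi_1(h-h')\|_2>0$, the lower bound for the class $\{h,h'\}$ gives $\delta^2/(2\sigma^2)\ge1$. This proves (M1).

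For (M3), we show by downward induction on $k=m,\dots,2$ that $E\bar Y_k\to0$. By the induction hypothesis and (2.13), $R_{k+1},\dots,R_m$ are negligible. So $Q/\varepsilon$ is exponentially tight, where $Q=R_1+\dots+R_k$.

Choose disjoint blocks $B_1,\dots,B_k\subset[n]$ of size $N$ and an independent copy $(X_i')$ of the sample. For $T\subset[k]$, let $Q^T$ be $Q$ computed with $X_i'$ in place of $X_i$ on the blocks in $T$. In the alternating sum over $T$, every summand whose indices miss one of the blocks cancels. With $\tilde\zeta^j=N^{-1}\sum_{i\in B_j}(\delta_{X_i}-\delta_{X_i'})$ we obtain
$$\sum_T(-1)^{|T|}Q^T=\sum_T(-1)^{|T|}R_k^T=\binom mk\binom nk^{-1}N^k\,D,\qquad D(h)=\bar h[\tilde\zeta^1,\dots,\tilde\zeta^k].$$
The coefficient of $D$ is bounded away from zero. The first sum shows that $D/\varepsilon$ is exponentially tight, and the second that each $D(h)$ is negligible. Hence $D$ is negligible.

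Define $\tilde Y$ like $\bar Y_k$, with $\tilde\zeta^j$ in place of $\zeta_N^j$. Condition on $\tilde\zeta^1,\dots,\tilde\zeta^{k-1}$ and suppose that $\tilde Y>\delta$. Then for some $h$ the function
$$g(x)=\bar h[\tilde\zeta^1,\dots,\tilde\zeta^{k-1},\delta_x]$$
has standard deviation $\sigma>\delta$. Also $|g|\le2^{k-1}M$ and $D(h)=\tilde\zeta^k(g)$.

Split $B_k$ into $\ell=\lfloor N/q\rfloor\le p$ groups of size $q=\lceil\varepsilon^{-2}\rceil$ and a remainder. The sum $V$ of $g(X_i)-g(X_i')$ over one group is symmetric. Since $\varepsilon M\to0$, we have $EV^2=2q\sigma^2\ge4^kM^2$ for all $n$ beyond a deterministic threshold. Thus
$$EV^4\le3(EV^2)^2+4^kM^2EV^2\le4(EV^2)^2,$$
and the Paley–Zygmund inequality gives $\mathbb P(V\ge\sigma\sqrt q)\ge1/32$. The sum over the remainder is nonnegative with probability at least $1/2$. As $\ell\sqrt q/N\sim\varepsilon$, removing the conditioning gives, for large $n$,
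$$\mathbb P(\tilde Y>\delta)\le2\cdot32^{p}\;\mathbb P(\|D\|_{\mathcal H}\ge\delta\varepsilon/2).$$
The right side tends to zero because $D$ is negligible. By bounded differences, $\operatorname{Var}\tilde Y\le CM^2/N\to0$, so $E\tilde Y\to0$. Jensen's inequality gives $E\bar Y_k\le E\tilde Y$, which completes the induction. Now (M3) follows from (2.12) and (2.9). □

### 2.4. Square integrable envelopes

To pass from fixed sets to the whole of $\mathcal B_n$ we need compactness, and the law of large numbers supplies it.

**Lemma 2.15.** *For a countable class $\mathcal G$ of functions on $S$ with integrable envelope, and for every $n$,*
$$\limsup_{j\to\infty}\ \sup_{g\in\mathcal G}\|g-P_jg\|_1\le4\Delta_n(\mathcal G).$$

*Proof.* Regard $\Gamma=\|L_n-\mu\|_{\mathcal G}$ as a function on $S^n$. For $u=g-P_jg$ we have $|L_n(u)|\le\Gamma+P_j\Gamma$ almost surely. Let $s=\operatorname{sign}u$ and $w=1+(s-P_js)/2$. Then $0\le w\le2$, $P_jw=1$ and $\mu(uw)=\|u\|_1/2$. Integration against $(w\mu)^n$ gives
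$$\tfrac12\|u\|_1\le2E\Gamma+2^n\|\Gamma-P_j\Gamma\|_1 .$$
The last term tends to zero by martingale convergence. □

*Proof of Theorem 2.4(ii).* Both sets of conditions contain (M2), so $\Delta_n(\mathcal H)\to0$ and $a_k(n)\to0$ for all $k$. By Lemma 2.6(iii), $\mathcal H*S$ is GC. Since $1_A-\mu(A)\in\mathcal B_n$ for large $n$, (M3) implies that $\mathcal H*A$ is GC.

Conversely, suppose that every $\mathcal H*A$ is GC. Lemma 2.15 shows that $\{\pi_1h\}$ is totally bounded in $L_1$. It has a square integrable envelope, so (M1) holds.

Fix $2\le k\le m$ and put $g_{n,h}(x)=h[\zeta_n^1,\dots,\zeta_n^{k-1},\delta_x]$. For $n\ge l$, averaging over subsamples gives
$$E\sup_h\|g_{n,h}\|_1\le\sum_AE\sup_h|\mu(1_Ag_{n,h})|+E\sup_h\|g_{l,h}-P_jg_{l,h}\|_1,$$
where $A$ runs through the cylinders of length $j$. As $n\to\infty$, the sum tends to zero by Lemma 2.6(iii) for $\mathcal H*A$. As $j\to\infty$, the last term has upper limit at most $4a_k(l)$, by Lemma 2.15 applied conditionally and the reverse Fatou lemma. Letting $l\to\infty$ gives $E\sup_h\|g_{n,h}\|_1\to0$.

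For $t>0$ we have $|g_{n,h}|\le2^{k-1}t+\Gamma_t$, where
$$\Gamma_t(x)=(F1_{\{F>t\}})[\lambda_n^1+\mu,\dots,\lambda_n^{k-1}+\mu,\delta_x].$$
Consequently
$$\|g_{n,h}\|_2\le\big(2^{k-1}t\|g_{n,h}\|_1\big)^{1/2}+\|\Gamma_t\|_2,\qquad E\|\Gamma_t\|_2\le2^{k-1}\|F1_{\{F>t\}}\|_2 .$$
Thus $EY_k\le E\sup_h\|g_{N,h}\|_2\to0$, and (M3) follows from (2.9). □

## 3. Large deviations and random entropy

Let $\mathcal N_n(\eta)$ be the least number of closed balls of radius $\eta$ in $L_1(L_n^m)$, with centres in $\mathcal H$, that cover $\mathcal H$. Write $H(\nu|\mu)$ for relative entropy.

**Theorem 3.1** (Large deviations). *Assume that $\mu^m(e^{\alpha F})<\infty$ for all $\alpha>0$. The following are equivalent.*

- (a) *The LDP holds for $\mathcal H$.*
- (b) *For every probability measure $\nu$ with bounded $\mu$-density, $\mathcal H$ is GC with $\nu$ in place of $\mu$.*
- (c) *$\mathcal H*A_1*\dots*A_l$ is GC for all $0\le l<m$ and $A_1,\dots,A_l\in\mathcal S$.*
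- (d) *For every $\eta>0$, $n^{-1}\log\mathcal N_n(\eta)\to0$ in probability.*
- (e) *For every $\eta>0$, the sequence $\mathcal N_n(\eta)$ is bounded in probability.*

*The rate function is then $J(z)=\inf\{H(\nu|\mu):\nu^m(h)=z(h)\text{ for all }h\in\mathcal H\}$.*

We use two known results; see Boucheron, Lugosi and Massart (2013, Theorem 6.12) and Kallenberg (2005, Theorem 7.22).

**Lemma 3.2** (Boucheron, Lugosi, Massart). *Let $Z=\sup_{g\in\mathcal G}\sum_{i\le N}g(X_i)$ for a countable class of $[0,1]$-valued functions. Then $\log Ee^{\alpha Z}\le(e^\alpha-1)EZ$ for $\alpha>0$.*

**Lemma 3.3** (Aldous, Hoover). *Let $X_i\in S$, $i\in\mathbb N$, and $D_e\in\mathbb R$, $e\subset\mathbb N$, $|e|=m$, have a joint law invariant under finite permutations of $\mathbb N$. This law has a realization*
$$X_i=\psi(\xi_\emptyset,\xi_{\{i\}}),\qquad D_{\{i_1,\dots,i_m\}}=\phi\big((\xi_{\{i_l:\,l\in K\}})_{K\subset[m]}\big),$$
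*with $\psi,\phi$ measurable and $\xi_e$, $|e|\le m$, independent and uniform on $[0,1]$. The second identity holds almost surely for every ordering of the indices.*

*Proof of Theorem 3.1.* Put $\Psi_{n,j}=\sup_hL_n^m(|h-P_jh|)$. By averaging over subsamples, $E\Psi_{n,j}$ decreases in $n$ to a limit $\theta_j$. We show that each of (a)–(e) is equivalent to
$$\lim_{j\to\infty}\theta_j=0.\tag{3.4}$$
Two observations will be used repeatedly. Since $P_j\mathcal H$ is a bounded set in a finite dimensional space, $\mathcal H$ has finite partitions on whose cells $\|P_jh-P_jh'\|_\infty$ is as small as we like. Also, if the $m$ independent samples are realized as consecutive blocks, then
$$\lambda_n^1\otimes\dots\otimes\lambda_n^m\le m^mL_{mn}^m.\tag{3.5}$$

*Proof that (a) implies (b).* Let $\nu\le c\mu$, and take the partition given by exponential tightness for $\delta$ and some $L>\log c$. Under $\nu^n$, the oscillation of $L_n^m$ on some cell exceeds $\delta$ with probability at most $c^ne^{-Ln}\to0$. By the law of large numbers for single kernels, $\nu^m$ oscillates by at most $\delta$ on each cell. Choosing one kernel per cell gives $\|L_n^m-\nu^m\|_{\mathcal H}\le3\delta$ with $\nu^n$-probability tending to one.

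*Proof that (b) implies (3.4).* Suppose that $\theta_j>2\delta>0$ for infinitely many $j\ge m$. For these $j$, let $h_j$ be the first kernel in a fixed enumeration of $\mathcal H$ with
$$L_j^m(|h_j-P_jh_j|)\ge\Psi_{j,j}-\delta.$$
It is a symmetric function of $X_1,\dots,X_j$. For $m$-subsets $e\subset\mathbb N$ put $D_e^j=(h_j-P_jh_j)(X_e)$, where $X_e=(X_i)_{i\in e}$.

The law of $(X,D^j)$ is invariant under permutations of $[j]$, so $E|D^j_{[m]}|\ge\delta$. The bounds $|D_e^j|\le(F+P_jF)(X_e)$ are uniformly integrable. Along a subsequence, $(X,D^j)$ therefore converges in law to an array $(X,D)$ as in Lemma 3.3. The $X_i$ are still i.i.d. with law $\mu$, and $\delta\le E|D_{[m]}|<\infty$.

Let $\bar D_n$ and $\bar D_n^j$ be the averages over $e\subset[n]$. Fix $z\in l_\infty(\mathcal H)$, and regard $\Gamma=\|L_n^m-z\|_{\mathcal H}$ as a function on $S^n$. Since $L_n^m(P_jh)=P_j(L_n^m(h))$, we have $|\bar D_n^j|\le\Gamma+P_j\Gamma$ almost surely. For continuous $\Gamma'$ on $S^n$, convergence in law gives
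$$E(|\bar D_n|-2\Gamma')_+\le\liminf_jE(|\bar D_n^j|-2\Gamma')_+\le2\|\Gamma-\Gamma'\|_1 .$$
Letting $\Gamma'\to\Gamma$ in $L_1(\mu^n)$ shows that $|\bar D_n|\le2\Gamma$ almost surely.

Let $\mathcal Z\subset l_\infty(\mathcal H)$ be the set of all $\nu^m$ with $\nu$ as in (b). It is separable, because $w\mapsto(w\mu)^m$ is continuous on $\{0\le w\le c\}\subset L_1(\mu)$ for every $c$. Hence, almost surely,
$$|\bar D_n|\le2\operatorname{dist}(L_n^m,\mathcal Z)\qquad\text{for all }n\ge m.\tag{3.6}$$

Now use the representation of Lemma 3.3. By the law of large numbers, the conditional law of $X_1$ given $\xi_\emptyset$ is almost surely $\mu$. We can thus fix a value of $\xi_\emptyset$ for which this law is $\mu$, (3.6) and the independence of the ordering hold almost surely, and $\phi$ is integrable but not almost everywhere zero. There is then a box $\prod_{\emptyset\ne K\subset[m]}C_K$, with intervals $C_K$ of positive length, on which $\phi$ has mean $\kappa\ne0$.

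For a probability vector $t=(t_1,\dots,t_m)$, change the law of the remaining $\xi_e$ as follows. Draw i.i.d. labels $c_i\in[m]$ with law $t$. Given the labels, let the $\xi_e$ be independent, with $\xi_e$ uniform on $C_{\{c_i:\,i\in e\}}$. Every finite subfamily has a bounded density, so (3.6) and the independence of the ordering remain true. The $X_i$ are now i.i.d. with a law $\nu_t$ of bounded $\mu$-density. The mean $q(t)=E_tD_e$ does not depend on $e$, and (b) gives
$$|q(t)|=|E_t\bar D_n|\le2E_t\|L_n^m-\nu_t^m\|_{\mathcal H}\to0 .$$
On the other hand,
$$q(t)=\sum_{c\in[m]^m}t_{c_1}\cdots t_{c_m}\,E(D_{[m]}\mid c_1,\dots,c_m)$$
is a homogeneous polynomial. It vanishes on the simplex, so all its coefficients are zero. But if the labels are distinct, listing the indices in the order of their labels shows that the conditional mean equals $\kappa$. The coefficient of $t_1\cdots t_m$ is therefore $m!\,\kappa\ne0$, a contradiction.

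*Proof that (3.4) implies (a).* Fix $\delta,L>0$. For $t>0$ and $u_h=|h-P_jh|$ we have $u_h\le u_h\wedge t+G$, where $G=(F+P_jF-t)_+$. Given $\beta>0$, convexity shows that for large $t$ and all $j$,
$$\mu^m(e^{\beta G})\le\mu^m(e^{\beta(2F-t)_+})\le2 .$$
By (2.7), $\mathbb P(L_n^m(G)>\delta)\le(2e^{-\beta\delta})^N$.

Let $V=t^{-1}\sup_h(u_h\wedge t)[\lambda_N^1,\dots,\lambda_N^m]$. By (3.5), $\limsup_nEV\le m^m\theta_j/t$. Let $V^{(i)}$ be its conditional expectation given the first $i$ samples. As in Lemma 2.10, given the first $i-1$ samples, $NV^{(i)}$ has the form required in Lemma 3.2. Therefore
$$E\exp(\alpha NV^{(i)})\le E\exp\big((e^\alpha-1)NV^{(i-1)}\big).$$
Let $c(\alpha)$ be the $m$-fold iterate of $\alpha\mapsto e^\alpha-1$. With Lemma 2.6(ii) we get
$$\mathbb P(\Psi_{n,j}>2\delta)\le(2e^{-\beta\delta})^N+\exp\big(-N\alpha\delta/t+c(\alpha)N\,EV\big).$$
Choosing $\beta,t,\alpha,j$ in this order makes the right side at most $e^{-Ln}$ for large $n$. On cells where $\|P_jh-P_jh'\|_\infty\le\delta$, the oscillation of $L_n^m$ is at most $2\Psi_{n,j}+\delta$. So $L_n^m$ is exponentially tight.

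For finite $T\subset\mathcal H$, the LDP with the corresponding rate function $J_T$ holds by Eichelsbacher and Schmock (2002), since the kernels have all exponential moments. Lemma 2.5 now gives (a).

To identify the rate function, note that the set $\{\nu:H(\nu|\mu)\le L\}$ is weakly compact. On this set the entropy inequality gives, for every $\beta>0$,
$$\nu^m(|h-P_jh|)\le\beta^{-1}\big(mL+\log\mu^m(e^{\beta|h-P_jh|})\big).$$
The logarithm tends to zero as $j\to\infty$. So $\nu\mapsto\nu^m(h)$ is continuous on this set, being the uniform limit of the continuous maps $\nu\mapsto\nu^m(P_jh)$. Compactness yields $\sup_TJ_T(z|_T)=J(z)$.

*Proof that (3.4) implies (e) and (d).* Given $\eta,\gamma>0$, choose $j$ with $\theta_j<\gamma\eta/3$, and a finite partition with $\|P_jh-P_jh'\|_\infty\le\eta/3$ on cells. For large $n$, the event $\Psi_{n,j}\le\eta/3$ has probability at least $1-\gamma$. On it, $\mathcal N_n(\eta)$ is at most the number of cells. This proves (e), and (e) implies (d).

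*Proof that (d) implies (c).* Let $1\le k\le m$ and let $f_{k+1},\dots,f_m$ be indicators. By Lemma 2.6(iii), it suffices to show that
$$E\sup_h|h[\zeta_n^1,\dots,\zeta_n^k,f_{k+1}\mu,\dots,f_m\mu]|\to0.\tag{3.7}$$
By Jensen's inequality and symmetrization, the left side is at most
$$2^kE\sup_h|h[\lambda_n^\circ,\lambda_n^2,\dots,\lambda_n^k,f_{k+1}\lambda_n^{k+1},\dots,f_m\lambda_n^m]|,$$
where $\lambda_n^\circ$ is $\lambda_n^1$ with an independent random sign attached to each observation. Truncate at $F\le t$, pass to an $\eta$-net using (3.5), and apply the maximal inequality for Rademacher sums. The last expectation is then at most
$$\mu^m(F1_{\{F>t\}})+m^m\eta+t\,E\min\Big\{1,\sqrt{2\log(2\mathcal N_{mn}(\eta))/n}\Big\}.$$
Let $n\to\infty$, then $\eta\to0$ and $t\to\infty$.

*Proof that (c) implies (b).* By (c) and Lemma 2.6(iii), (3.7) holds for all bounded $f_i$. Let $\nu=w\mu$ with $w\le c$ and $c>1$, and write $\mu=c^{-1}\nu+(1-c^{-1})\nu'$. A $\mu$-sample is obtained from a $\nu$-sample by keeping each point with probability $1/c$ and otherwise redrawing it from $\nu'$.

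Let $\omega_n^i$ be the centred empirical measures of independent $\nu$-samples. In this coupling, the conditional mean of $\zeta_n^i$ given the $\nu$-samples is $\omega_n^i/c$. Hence
$$E\sup_h|h[\omega_n^1,\dots,\omega_n^k,\nu,\dots,\nu]|\le c^kE\sup_h|h[\zeta_n^1,\dots,\zeta_n^k,w\mu,\dots,w\mu]|\to0,$$
with $m$ entries in each bracket. Lemma 2.6(iii), applied under $\nu$, gives (b). □

**Corollary 3.8.** *Let $\mathcal H$ be uniformly bounded and let $b_n$ satisfy (1.1).*

(i) *The LDP and (M2) together imply the MDP. For $m=2$ they are equivalent to it.*

(ii) *The V-process $L_n^{\otimes m}$ satisfies the MDP, or the LDP, exactly when the U-process does, with the same rate function.*

*Proof.* For (i), compare Theorem 2.1 with Theorem 3.1(c). For (ii), use $\|L_n^{\otimes m}-L_n^m\|_{\mathcal H}\le m^2\|F\|_\infty/n=o(\varepsilon_n)$. □

## 4. Examples

### 4.1. Blockwise conditions

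Let $\mathcal H$ be uniformly bounded. With blocks $\mathbf X_i=(X_{(i-1)m+1},\dots,X_{im})$ and independent random signs $r_i$, put
$$H(n)=E\sup_h\Big|\sum_{i\le N}r_ih(\mathbf X_i)\Big|.$$
A section $h*A_1*\dots*A_l$ is a conditional expectation of $h$ times an indicator. Hoeffding's averaging over permutations, Jensen's inequality, symmetrization and contraction therefore give
$$\Delta_n(\mathcal H*A_1*\dots*A_l)\le2H(n)/N,\qquad0\le l<m.$$
So $H(n)=o(n)$ implies the LDP, and $H(n)=o(b_n)$ implies the MDP for any sequence (1.1).

The hypotheses of Eichelsbacher (1998, Theorems 2.6 and 2.4) imply these two bounds respectively, since a finite net contributes $O(\sqrt n)$ to $H(n)$. Both theorems follow, and the assumption $n\log n=o(b_n^2)$ is not needed. Bounded VC subgraph classes are included, as they have $H(n)=O(\sqrt n)$.

In the remaining examples, $\mu$ is the uniform measure on $\{0,1\}^{\mathbb N}$.

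### 4.2. Matchings

For $l\ge1$ and a perfect matching $\sigma$ of the $2^l$ cylinders of length $l$, let $h_\sigma(x,y)$ indicate that the cylinders of $x$ and $y$ are matched. Let $\mathcal H$ consist of all these kernels.

Almost surely, the observations lie in distinct cylinders for large $l$. Some $h_\sigma$ then equals one on exactly those blocks with $r_i=1$. Hence $H(n)\ge N/2$, and the blockwise conditions fail at every scale.

Both principles hold nevertheless. Let $s_l=\sum_aL_n(a)^2$, summed over the cylinders $a$ of length $l$. Then
$$|L_n^{\otimes2}(h_\sigma)-2^{-l}|=\Big|\sum_a(L_n-\mu)(a)\,(L_n-\mu)(\sigma a)\Big|\le s_l-2^{-l}.$$
The right side has mean at most $1/n$, and $s_l$ is nonincreasing in $l$. Splitting at $l=\lceil\log_2n\rceil$ gives $\Delta_n(\mathcal H)=O(n^{-1}\log n)$. Moreover $0\le h_\sigma*A\le2^{-l}$, so $\mathcal H*A$ is totally bounded in the supremum norm and hence GC. Thus the LDP holds, and so does the MDP for every sequence (1.1). Adding one bounded nondegenerate kernel to all $h_\sigma$ gives an example with a nontrivial rate function (2.2).

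### 4.3. The sections cannot be omitted

Let $\mathcal G$ consist of the indicators of unions of at most $l$ cylinders of length $l$, for all $l\ge1$. This class is totally bounded in $L_2(\mu)$, and $\|L_n-\mu\|_{\mathcal G}=1$. Put $\rho(x)=(-1)^{x_1}$ and
$$h_g=\rho\otimes g+g\otimes\rho,\qquad g\in\mathcal G.$$
These kernels are centred and uniformly bounded, and they form a totally bounded subset of $L_2(\mu^2)$. Since $L_n^{\otimes2}(h_g)=2L_n(\rho)L_n(g)$, we have $\Delta_n=O(n^{-1/2})$. So the literal analogues of Wu's conditions hold at every scale.

However, the sections $h_g*\rho=g+\mu(\rho g)\rho$ do not form a GC class. The LDP fails, and the MDP fails for every sequence (1.1).

### 4.4. Moderate deviations without large deviations

With the same notation, take $m=3$ and
$$k_g=\rho\otimes\rho\otimes g+\rho\otimes g\otimes\rho+g\otimes\rho\otimes\rho,\qquad g\in\mathcal G .$$
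Then $L_n^{\otimes3}(k_g)=3L_n(\rho)^2L_n(g)$, so $\Delta_n=O(1/n)$. For bounded $f$, the sections
$$k_g*f=\mu(fg)\,\rho\otimes\rho+\mu(f\rho)\,h_g$$
form a GC class by Section 4.3. Hence the MDP holds for every sequence (1.1). The second sections $k_g*\rho*\rho=g+2\mu(\rho g)\rho$ do not form a GC class, so the LDP fails. The equivalence in Corollary 3.8(i) therefore does not extend to $m=3$.
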